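\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[margin=2.84cm]{geometry}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tcolorbox}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Strategic Contention Resolution with Asymptotically Optimal Expected Latency in Three or More Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Strategic Contention Resolution in Three or More Channels}
\institute{}
\maketitle

\begin{abstract}
In a \textit{contention game}, $n$ selfish players share $k$ slotted channels, and each wants to get one packet through as early as possible. Christodoulou, Melissourgos and Spirakis gave anonymous equilibrium protocols that finish quickly with high probability but have infinite expected latency. They asked whether, with several channels, an efficient equilibrium can have finite expected latency.

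We show that it can for every $k\ge3$ under \textit{ternary} feedback, where the players observe and remember how many of them are pending. Our protocol has expected latency $O(\lceil n/k\rceil)$, which is optimal up to an absolute constant. All players finish within $O(n/k+\log\log k)$ slots with probability tending to 1 as $n/k\to\infty$. An equilibrium with infinite latency is used only as a threat, which compliant players trigger with probability zero. For \textit{acknowledgement-based} feedback we prove that an anonymous equilibrium with finite expected latency, not necessarily efficient, exists for every $n$ and every $k\ge2$.

\keywords{Contention resolution, Multiple channels, Ternary feedback, Expected latency, Game theory}
\end{abstract}

\section{Introduction and Motivation}

A user of a multiple-access channel loses nothing by attempting a transmission, while the other users may lose a slot. A protocol for selfish users must therefore give them a reason to stay silent. On a single channel, Fiat, Mansour and Nadav \cite{FMN07} supply this reason by a deadline, after which the channel is blocked for a long but finite time. Several channels are harder to block, since players without IDs cannot divide the channels among themselves.

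Christodoulou, Melissourgos and Spirakis \cite{CMS18} studied this problem and distinguished two kinds of anonymous equilibrium protocols. A \textit{FIN-EQ} protocol has finite expected latency. An \textit{IN-EQ} protocol has infinite expected latency but is \textit{efficient}, meaning that it finishes in $\Theta(n/k)$ slots with high probability. Their main theorem for ternary feedback \cite[Theorem 8]{CMS18} gives an IN-EQ protocol for $n\ge 2k+1$. Their FIN-EQ protocols with a latency bound either serve at most five players or have latency $e^{\Theta(\sqrt n)}$. They left open whether an efficient FIN-EQ protocol exists for multiple channels, and whether acknowledgement-based equilibria can be found for any number of players.

\subsection{Our results}

Our main result, Theorem \ref{thm:main}, is a FIN-EQ protocol with ternary feedback for every $k\ge3$ and every $n$. It lowers the expected latency in \cite[Theorem 8]{CMS18} from infinity to $O(\lceil n/k\rceil)$. Even obedient anonymous players need $n/(2k)$. The finishing time is $O(n/k+\log\log k)$ with high probability. So the protocol is efficient for every fixed $k\ge3$, and more generally when $n/k\to\infty$ and $n/k=\Omega(\log\log k)$. We do not settle the case $k=2$. Our constants are absolute but very large.

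The protocol divides time into frames, in which each player may transmit once. Occasionally it \textit{tests} an old frame, by regrouping the players who collided there in such a way that nobody can succeed. A player who transmitted twice may have been the only reason why two other players failed. Some test puts those two on different channels, and she can block only one of them. A success in a test thus proves that somebody deviated, and it triggers the threat.

Section \ref{sec:ack} gives acknowledgement-based FIN-EQ protocols for all $n$ and all $k\ge2$, with no claim of efficiency. These were known for $k=2$, $n\le4$ and for $k=3$, $n\le5$ \cite{CMS18}. Section \ref{sec:ter} analyses history-independent protocols with ternary feedback and introduces the tests. Section \ref{sec:eff} builds the efficient protocol.

\subsection{Related work}

The closest works are \cite{CMS18} and \cite{FMN07}. The use of a bad equilibrium as a threat comes from \cite{FMN07}. Our particular threat, in which each player stays on a random channel, is adapted from \cite{CMS18}. Theorem 7 of \cite{CMS18} is an impossibility statement about protocols with a fixed slot in which nobody can succeed. Its proof treats a move to a possibly free channel as always profitable. That reasoning does not apply to our tests, where such a move can change the feedback (Lemma \ref{lem:deter}).

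For one channel, acknowledgement-based protocols for selfish players are studied in \cite{CGNRS16,CGNRS17}, transmission costs in \cite{CLP14}, and deterministic protocols for adversarially selected players in \cite{CCKK23}. Phan, Park and van der Schaar \cite{PPS10} deter deviations in repeated channel access by statistical reviews followed by punishments. Our tests differ from these in that they never raise a false alarm.

We borrow three ideas from the theory of repeated games. They are self-generating sets of promised values \cite{APS90}, the exact realization of a value by an infinite sequence of discrete choices \cite{FM91}, and limits of equilibria of truncated games \cite{FL83}.

\section{The Model and Definitions}

\paragraph{Game structure.} We use the model of \cite{CMS18}. The numbers $n$ and $k\ge2$ are known to all. In each slot $t=1,2,\dots$, every \textit{pending} player is either silent or transmits on one channel. A player who is alone on her channel \textit{succeeds} and leaves. To transmit \textit{uniformly} is to transmit on a freshly drawn, uniformly random channel. We write $\sigma_m=(1-1/k)^{m-1}$, and we often use $1-y\ge4^{-y}$ for $0\le y\le1/2$.

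\paragraph{Transmission protocols.} With acknowledgement-based feedback, the \textit{view} of a pending player is the sequence of her own past actions. With ternary feedback it also contains the number of pending players after each past slot. A protocol maps views to distributions over actions. It is \textit{anonymous} if all players use the same map.

\paragraph{Individual utility.} The \textit{latency} of a player is the slot of her success, and she minimizes its expectation. The \textit{finishing time} is the largest latency. We call the player under consideration Alice.

\paragraph{Equilibria.} An anonymous protocol is an \textit{equilibrium} if there is no view after which Alice can lower her conditional expected latency by deviating. As in \cite{CMS18}, this holds in particular where all her options have infinite expected latency. The expectation is defined at every view that has positive probability given her own actions. In our ternary protocols the remaining views occur only after a \textit{restart}, at which earlier actions cease to matter, and the condition holds there too. A FIN-EQ protocol is an anonymous equilibrium whose unconditional expected latency is finite.

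\begin{fact}[\cite{S66}]\label{fact:opt}
A Markov decision process with countably many states, finitely many actions and nonnegative costs has a deterministic policy that minimizes the expected total cost from every state.
\end{fact}

Taking views as states, Alice has a deterministic best response that is optimal at all views. Suppose that an anonymous protocol has finite expected latency and that no deviation lowers the unconditional expected latency. Then the protocol is optimal at every view that it reaches with positive probability. We make it an equilibrium by prescribing the best response at the views that follow a player's own deviation. We call this its \textit{completion}.

\begin{fact}[Poincar\'e--Miranda, see \cite{K97}]\label{fact:pm}
Let $D_1,\dots,D_d$ be continuous functions on a closed box in $\mathbb{R}^d$. If each $D_i$ is positive on one of the two faces orthogonal to the $i$-th axis and negative on the other, then they have a common zero.
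\end{fact}

The next lemma weighs Alice's chance of success against the harm of blocking somebody else.

\begin{lemma}\label{lem:gain}
Suppose that $N$ players other than Alice transmit uniformly in a slot. If $j$ players succeed and Alice is still pending, she pays $V(j)\ge v\ge0$. Let $d,d'\ge0$ satisfy $V(0)-V(1)\le d$ and $V(j)-V(j+1)\le d+d'$ for $j\ge1$. Then, compared with silence, transmitting saves her at least
\[
(1-1/k)^N\Big(v-\frac{Nd}{k-1}-Kd'\Big)
\]
in expectation, where $K$ depends only on $k$.
\end{lemma}

\begin{proof}
Let her use channel 1. Let $Z$ be the number of others on it, and let $J$ be the number of successes on the other channels. She saves $V(J)$ if $Z=0$, loses $V(J)-V(J+1)$ if $Z=1$, and changes nothing otherwise. We have $\Pr(Z=0)=(1-1/k)^N$ and $\Pr(Z=1)=\frac{N}{k-1}\Pr(Z=0)$. Finally, $\Pr(Z=1,J\ge1)$ vanishes for $N<2$, and otherwise it is at most $N^2(1-2/k)^{N-2}\le K(1-1/k)^N$.
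\end{proof}

\section{FIN-EQ Protocols for Acknowledgement-based Feedback}\label{sec:ack}

\begin{theorem}\label{thm:ack}
For all $n\ge2$ and $k\ge2$ there is an acknowledgement-based FIN-EQ protocol with expected latency at most $1/\sigma_n$.
\end{theorem}

\begin{proof}
A \textit{schedule} $y\in\{0,1\}^{\mathbb N}$ lists the slots in which a player transmits uniformly. Let $c(y,\mu)$ be the expectation of Alice's latency $T$ when she uses $y$ and the others draw their schedules independently from $\mu$. Channels can be relabelled separately in each slot, so she gains nothing by choosing them non-uniformly. Each of her transmissions succeeds with probability at least $\sigma_n$, whatever happened before.

Let $Y_t$ be the set of schedules that equal 1 after slot $t$. The game restricted to $Y_t$ is finite and symmetric and has finite costs, so it has a symmetric Nash equilibrium $\mu_t$ \cite{N51}. By compactness, a subsequence of $(\mu_t)$ converges weakly to some $\mu$.

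Each term of $\E[T]=\sum_{s\ge0}\Pr(T>s)$ is continuous in the distributions of the schedules. Hence $\nu\mapsto c(\nu,\nu)$ is lower semicontinuous. For $y\in Y_s$ the series has uniformly geometric tails, so $c(y,\cdot)$ is continuous. Along the subsequence,
\[
c(\mu,\mu)\le\liminf c(\mu_t,\mu_t)\le\lim c(y,\mu_t)=c(y,\mu)\qquad\text{for all } y\in\textstyle\bigcup_sY_s .
\]
The all-ones schedule gives $c(\mu,\mu)\le1/\sigma_n$. Now let $y$ be any schedule of finite cost, and let $y^s\in Y_s$ agree with it up to slot $s$. Then $c(y^s,\mu)\le c(y,\mu)+\Pr(T>s)/\sigma_n$. Letting $s\to\infty$ gives $c(\mu,\mu)\le c(y,\mu)$. So let each player transmit uniformly with the conditional probability that $\mu$ assigns given her past, and take the completion.
\end{proof}

\section{FIN-EQ Protocols for Ternary Feedback}\label{sec:ter}

\subsection{History-independent protocols}

Here each of $m$ pending players uses each channel with a probability $y_m\in(0,1/k]$ that depends only on $m$. We write $S_m$ for the resulting expected latency. These protocols will end the game once few players remain.

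\begin{lemma}\label{lem:stat}
For every $k\ge2$ the $y_m$ can be chosen so that the protocol is an equilibrium. Every such choice has $m/(2k)\le S_m\le1/\sigma_m$.
\end{lemma}

\begin{proof}
Take $y_1=1/k$, so that $S_1=1$. Suppose that $y_1,\dots,y_{m-1}$ are chosen, and let the others use $y$ while $m$ players are pending. Let $A(y)$ be Alice's cost if she always transmits during that time, and let $I(y)$ be her cost if she is always silent. Her optimal cost is $\min\{A(y),I(y)\}$. Both functions are continuous, $I\ge2$, and $A(y)\to1$ as $y\to0$. So either $A(1/k)\le I(1/k)$, and $y_m=1/k$ is a valid choice, or $A(y)=I(y)$ for some $y$, and any such $y$ is valid.

Transmitting in every slot guarantees cost at most $1/\sigma_m$. The lower bound holds for every anonymous protocol, because the $i$-th success comes no earlier than slot $i/k$.
\end{proof}

For $k=2$, the order of growth in the next lemma is that of \cite[Theorem 6]{CMS18}.

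\begin{lemma}\label{lem:fixed}
For fixed $k$, the equilibrium can be chosen so that $S_m$ is eventually increasing, $S_m/S_{m-1}\to1$, and $S_m=e^{\Theta(\sqrt m)}$.
\end{lemma}

\begin{proof}
Since $S_m\to\infty$, there are arbitrarily large $m$ for which $M=S_{m-1}$ is the largest of $S_1,\dots,S_{m-1}$. We show that, if $M$ is large, $y_m$ can then be chosen with $S_m-M=\Theta(M/\ln M)$. Repeating this choice at $m+1,m+2,\dots$ proves the lemma.

Let $s=(1-y)^{m-1}$ and $\pi=(m-1)y(1-y)^{m-2}$. These are the probabilities that a given channel carries no other player and exactly one other player. Consider those $y$ for which $sM\in[1/(2k),1]$. For them $\pi=\Theta(\ln M/M)$, so $s=o(\pi)$ and $\pi^2M=o(1)$. Two given channels both carry exactly one other player with probability at most $4\pi^2$.

The number of pending players therefore changes with probability $(k-1+o(1))\pi$ if Alice transmits, and with probability $(k+o(1))\pi$ if she is silent. If exactly one other player leaves, her future cost is $M$. Hence
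\[
(k-1)\pi\,(A(y)-M)=1-sM+o(1),\qquad (k-1)\pi\,(I(y)-M)=1-1/k+o(1).
\]
At $y=1/k$ we have $sM\le\sigma_m/\sigma_{m-1}=1-1/k$. Start from the $y$ with $sM=1$, where $A<I$, and increase $y$ until $A=I$ or $y=1/k$. This happens before $sM$ reaches $1/(2k)$, where $A>I$. The final $y$ is a valid choice. It has $1-sM\ge1/k-o(1)$, so $S_m-M=\Theta(1/\pi)$.
\end{proof}

\begin{lemma}\label{lem:large}
Fix a sufficiently large integer $H$ and let $k\to\infty$. Then $y_m=1/k$ is a valid choice for all $m\le2Hk$. For this choice, uniformly in $m\le 2Hk$:
\begin{enumerate}
\item[(a)] $0\le S_m-S_{m-1}=o(1)$;
\item[(b)] $e^{0.99m/k}\le S_m\le2e^{m/k}$ if $m\ge Hk/4$;
\item[(c)] a slot with $m\ge Hk/4$ players has no success with probability $o(1)$;
\item[(d)] $S_{Hk}-S_m\le3e^{0.8H}$ if $m\ge(H-e^{-0.2H})k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Note that $\sigma_m=(1+o(1))e^{-m/k}$.

(a) Run the processes with $m$ and $m-1$ players, both including Alice, on the same channel choices. A player pending in the smaller process is pending in the larger one. Call a player \textit{extra} if she is pending only in the larger one. Each extra player creates at most one more per slot. So Alice is extra after $t$ slots with probability at most $\min\{2^t/k,(1-\sigma_m)^t\}$. The sum over $t$ bounds $S_m-S_{m-1}$, and it tends to 0 by dominated convergence. Lemma \ref{lem:gain} with $v=1$, $d=o(1)$ and $d'=0$ now shows that transmitting is optimal.

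(b) While at least $0.995m$ players are pending, each succeeds with probability at most $s=2e^{-0.995m/k}$ per slot. By Markov's inequality, this period ends within $t$ slots with probability at most $200ts$. So Alice leaves within $t$ slots with probability at most $201ts$. Taking $t=\lfloor1/(402s)\rfloor$ gives $S_m\ge t/2\ge e^{0.99m/k}$. The upper bound follows from $S_m\le1/\sigma_m$.

(c) The number of successes has mean $m\sigma_m=\Omega(k)$, and one player's choice changes it by at most 2. By the bounded differences inequality, it is at least half its mean with probability $1-o(1)$.

(d) By monotonicity, $S_{Hk}-S_m$ is at most the expected time to get from $Hk$ players to at most $m$. By the argument for (c), each slot on the way has at least $ke^{-H}$ successes with probability at least $1/2$. So this time is at most $2\lceil e^{0.8H}\rceil$.
\end{proof}

\subsection{A sufficient condition for equilibrium}

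From now on $k\ge3$. A \textit{state} $(m,w)$ consists of the number of pending players and a \textit{promise} $w$ of expected future latency. It is \textit{settled} once we have a FIN-EQ protocol for $m$ players with expected latency exactly $w$. Thus every $(m,S_m)$ is settled. We move between states by two kinds of \textit{blocks}.

\begin{itemize}
\item In a \textit{burst}, everybody transmits uniformly in one slot. If nobody succeeds, each player repeats her channel for $L\ge0$ further slots. We put $F=1$ for a burst.
\item A \textit{frame} has $F\ge2$ slots. A player is \textit{fresh} until she transmits, and afterwards she is silent. In each slot every fresh player transmits uniformly with a probability that depends only on the feedback. This \textit{rate} is 1 in slot $F$ and lies strictly between 0 and 1 before it. A frame may be specified to stop after its first slot with a success.
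\end{itemize}

We always require $m\ge10kF$. A block also specifies the next promise as a function of the feedback. Alice's \textit{cost} in a block is the expected number of its slots in which she is pending, plus the expected next promise, counted as 0 if she has left. A block is \textit{stable with cost $w$} in the following cases.

\begin{itemize}
\item For a burst, compliance costs $w$ and silence costs at least $w$. If $L>0$, the latter must hold even when a silent player pays for only one slot, and no promise, in the event that nobody succeeds.
\item For a frame, every rule that transmits exactly once, unless the frame stops first, costs $w$. Moreover, at every view of a fresh player in slot $F$, staying silent (\textit{skipping} the frame) costs at least $\sigma_m/2$ more than transmitting.
\end{itemize}

Stability says nothing about transmitting twice. That is the purpose of the tests.

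\paragraph{Tests.} A \textit{cell} is a pair of a slot and a channel. Suppose that slot $F$ of a frame has been played and had no success. Each cell of slot $F$ forms a \textit{unit}. For each earlier slot with fewer than $k$ successes, its $k$ cells together form one more unit. There are at least $k$ units. A pending player belongs to the unit in which she transmitted.

For every pair $U,U'$ of units, fix a map from the units \emph{onto} the channels that sends only $U$ to channel 1 and only $U'$ to channel 2. This is where we need a third channel. The \textit{test} for $U,U'$ is one slot in which every player transmits on the channel of her unit. Under compliance no unit has exactly one pending member, so nobody succeeds in a test.

\paragraph{Closed sets.} Let $\cS$ be a set of states, with a stable block of cost $w$ attached to each $(m,w)\in\cS$. We call $\cS$ \textit{closed} if it satisfies (C1) and, in case some block is a frame, also (C2).
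\begin{enumerate}
\item[(C1)] The blocks lead only to states that are in $\cS$ or settled. The promises that occur with at most $m$ players are bounded by some $B_m<\infty$.
\item[(C2)] A frame whose slot $F$ is played and has no success leads to a state in $\cS$. A block with no success at all leads to a state $(m,x)$ such that $(m,x)$ and $(m,x-1)$ are both in $\cS$.
\end{enumerate}

\begin{tcolorbox}
\textbf{\underline{Protocol $f_{\cS}$}}:
\begin{enumerate}
\item In a state of $\cS$, play its block. In a settled state outside $\cS$, restart with the protocol of that state.
\item Keep a queue of tests, and empty it at every success. When slot $F$ of a frame that began with $m$ players has no success, append all tests of that frame. They become due after $R_m=\lceil2B_m^2/\sigma_m\rceil$ further slots.
\item After a block with no success, if the first test in the queue is due, remove it, play it, and lower the promise by 1.
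\item If the feedback so far has probability zero under compliance, raise an \textit{alarm}, which overrides the other rules, and restart as follows. With at most $2k$ players pending, use Lemma \ref{lem:stat}. Otherwise pick a uniformly random channel, transmit on it until somebody succeeds, and then restart in the same way.
\end{enumerate}
\end{tcolorbox}

With more than $2k$ players in step 4, there is a positive probability that every channel carries at least two players other than Alice. Nobody ever succeeds in that event, whatever she does. It therefore keeps positive probability at all her views until the next restart. All her options then have infinite expected latency, so step 4 is an equilibrium.

\begin{lemma}\label{lem:deter}
Let $\cS$ be closed and let the others follow $f_\cS$. Suppose that Alice uses a deterministic protocol with finite expected latency. Then almost surely, until a restart,
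\begin{enumerate}
\item[(i)] she transmits at most once in each frame;
\item[(ii)] she obeys the tests of every frame in which she transmitted, and the repetitions of every burst in whose first slot she transmitted.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that her first violation occurs at a view of positive probability. We exhibit an event of positive probability in which an alarm is raised while she is pending. More than $2k$ players will be pending then, since $m\ge10kF$, so her expected latency is infinite.

Fix the identities and cells of the players who have succeeded so far, and call their cells \textit{used}. A \textit{placement} for a block assigns the remaining players other than Alice to its unused cells. Given the feedback, a placement affects only its own block and that block's tests. Every finite sequence of placements that reproduces the feedback has positive probability, because the rates before slot $F$ lie in $(0,1)$.

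Call a placement \textit{full} if it puts at least two players in every unused cell. Since $m-1\ge2kF$, there are enough players for this. Under a full placement no further player succeeds in the block or in its tests, Alice included, whatever she does.

(i) Suppose that she is about to transmit for the second time in a frame. Take full placements for this frame, for all later blocks, and for all frames with tests in the queue. Then nobody succeeds any more, and this determines all her future actions. By (C2), blocks of $\cS$ follow each other forever, so every test of the frame is eventually played.

Her two transmissions lie in different units $U$ and $U'$. In the test for this pair she is absent from the channel of one of them, say $U$. Change the placement of the frame by leaving in $U$ a single player, in Alice's cell, and moving the rest of $U$ to an unused cell of $U'$. The feedback of the frame stays the same. Every unit is still occupied, so Alice cannot succeed in a test. The play is thus unchanged until another player succeeds in a test, which happens at the latest in the test for $U,U'$. This raises an alarm.

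(ii) Suppose that in a test she should use channel $a$ but does not. Let $a'$ be the channel she uses, or any channel other than $a$ if she is silent. In the tested frame, place exactly one other player in Alice's cell. Place all the rest in one unused cell of a unit that this test sends to $a'$. This reproduces the feedback of the frame and of its earlier tests, which she obeyed. In the present test she does not succeed, but her partner does. The same placement works for a burst.
\end{proof}

\begin{theorem}\label{thm:closed}
Let $k\ge3$ and let $\cS$ be closed. Started at $(m,w)\in\cS$, the completion of $f_\cS$ is a FIN-EQ protocol with expected latency $w$. In particular, all states of $\cS$ are settled.
\end{theorem}

\begin{proof}
Let $T$ be Alice's latency, let $t_i$ be the last slot of the $i$-th block, and let $w_i$ be the promise at that moment. Put $Y_0=w$ and
\[
Y_i=\min\{T,t_i\}+w_i\mathbf 1\{T>t_i\}.
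\]
The sequence is stopped when a settled state outside $\cS$ is reached. From such a state, both her compliant and her optimal future latency equal the promise. Under compliance $(Y_i)$ is a martingale. The promises are bounded and $t_i\ge i$, so $\E[T]=w$.

Now let Alice use the best response of Fact \ref{fact:opt}. Its expected latency is finite, so Lemma \ref{lem:deter} applies. No alarm is raised while she is pending. Indeed, if she sits out a block, its feedback and that of its tests are the same as if she had joined a cell with a collision.

By stability, no block lowers $Y$ in expectation, and skipping a frame that began with $m'$ players raises it by at least $\sigma_{m'}/2$. A test leaves $Y$ unchanged unless she succeeds in it. That is possible only if she skipped the tested frame, and it lowers $Y$ by at most $B_{m'}$.

We charge this gain to the skipped frame. At the end of that frame her expected future latency is at most $B_{m'}$, since she could comply from then on and be silent in the tests of skipped frames. By Markov's inequality, she is still pending when its tests become due with probability at most $B_{m'}/R_{m'}$. The expected charge is therefore at most $B_{m'}^2/R_{m'}\le\sigma_{m'}/2$, which is no more than the skip cost her. Hence $\E[T]=\lim_i\E[Y_i]\ge w$.

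Finally, full placements show that every possible view before a restart has positive probability given her own actions. So the completion is optimal at these views. After a restart the players follow an equilibrium.
\end{proof}

\section{Efficient FIN-EQ Protocols}\label{sec:eff}

We construct a closed set that contains, for every large $m$, an interval of promises of order $m/k$. Bursts will lower the promise, and a frame is played when the promise is near the bottom of its interval. We first have to connect such intervals to the values $S_m$.

\subsection{Leaving the history-independent protocol}

A \textit{base} is a closed set $\cS$ that satisfies (C2), together with numbers $m_1\ge20k$ and $\beta\ge4^{41}/k$, such that:
\begin{itemize}
\item all states of $\cS$ have at most $m_1$ players;
\item $(m,w)\in\cS$ whenever $0.9m_1\le m\le m_1$ and $\beta m_1/4\le w\le\beta m$;
\item $\beta m\sigma_m\le1/8$ for all $m>m_1$.
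\end{itemize}
Lemma \ref{lem:base1} suffices for any fixed $k$. Lemma \ref{lem:base2} is needed only to make the constants independent of $k$.

\begin{lemma}\label{lem:base1}
For every $k\ge3$ there is a base.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:fixed} and let $m_0$ be large. Asymptotic notation refers to $m_0\to\infty$. Put $W=S_{m_0}=e^{\Theta(\sqrt{m_0})}$, $\beta=W/m_0$ and $m_1=4m_0$. Let
\[
\cS=\{(m,w): m_0<m\le m_1,\ W\le w\le\beta m\}.
\]
The numerical conditions hold because $\sigma_m$ is exponentially small in $m$. Let $b_m=S_m$ for $m\le m_0$ and $b_m=\beta m$ for $m>m_0$. Each block has a parameter $x\in[W+1,\beta m]$, and after $j$ successes its next promise is $V(j)=\min\{x,b_{m-j}\}$. This ensures (C1) and (C2).

\emph{Promises $w\ge W+2$.} Use a burst with $L=0$. Its cost is continuous in $x$. It is at most $W+2$ at $x=W+1$, and at least $1+(1-m\sigma_m)\beta m\ge\beta m$ at $x=\beta m$. So some $x$ gives cost $w$. For stability, apply Lemma \ref{lem:gain} with $d'=o(W)$. If $x\le b_{m-1}$, take $d=0$ and $v=(1-o(1))W$. Otherwise take $d=\beta$ and $v=(1-o(1))\beta m$, and note that $Nd/(k-1)\le\beta m/2$.

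\emph{Promises $w<W+2$.} Use a frame of length $F=\lfloor m/(12k\ln m)\rfloor$ that stops at its first success, with $x\in[W+1,W+W/m_0^2]$. A rule that transmits once is just a choice of slot. Let $\mu$ be any symmetric Nash equilibrium of the game of choosing a slot. We first estimate its cost.

Let $G_s$ be what Alice saves by choosing slot $s$ rather than never transmitting. With Alice silent, let $e_s$ be the probability that slot $s$ is reached and channel 1 is empty in it. Condition on all choices of the others except their channels in slot $s$. Lemma \ref{lem:gain} then applies with $v=(1-o(1))W$, $d=F+W/m_0^2$ and $d'=o(W)$. It gives $G_s\ge We_s/2$. For $s=F$ it also gives the condition on skipping.

Some slot $s^*$ has $\mu_{s^*}\ge1/F$. A given cell of this slot is chosen by at most one other player with probability at most $m(1-1/(kF))^{m-2}\le m^{-10}$. Hence $G_{s^*}\le2Wm^{-10}$. Since $s^*$ is a best response, $e_s\le4m^{-10}$ for every $s$. With Alice silent, the frame therefore has a success with probability at most
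\[
\sum_s k\,\frac{m}{k-1}\,e_s\le m^{-8}.
\]
This has two consequences.

First, the cost, which is that of slot $s^*$, is at least $(1-m^{-8})x-2Wm^{-10}$. At $x=W+W/m_0^2$ this exceeds $W+2$.

Second, each cell is chosen by some other player with probability at least $1/2$. So $\mu_s/k\ge1/(2m)$ for all $s$, and the rates before slot $F$ lie in $(0,1)$. For the least likely slot, $y=\mu_s/k\le13\ln m/m$. A given cell of it is chosen by exactly one of the $m$ players with probability $my(1-y)^{m-1}\ge m^{-15}$, and then the frame has a success. By symmetry Alice succeeds with probability at least $m^{-16}$. At $x=W+1$ the cost is thus at most $F+(1-m^{-16})(W+1)<W$.

Now map $(\mu,x)$ to the set of pairs $(\mu',x')$ in which $\mu'$ is a best response and $x'$ is the point of the allowed interval nearest to $x+w-\mathrm{cost}(\mu,x)$. By Kakutani's theorem there is a fixed point. The two estimates exclude the endpoints for $x$, so the fixed point gives a stable frame of cost $w$.
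\end{proof}

\begin{lemma}\label{lem:base2}
There are absolute constants $k_0$ and $C_0$ such that every $k\ge k_0$ has a base with $m_1\le C_0k$ and $\beta\le C_0/k$. All its promises, including those of the settled states that it uses, are at most $C_0$. Once at most $k$ players are pending, they transmit uniformly in every slot.
\end{lemma}

\begin{proof}
Let $H$ be a large constant multiple of 20, let $k\to\infty$, and use Lemma \ref{lem:large}. Put $m_*=Hk/2$, $m_0=Hk$, $m_1=5Hk/4$ and $g=e^{-0.02H}$. For $0\le\theta\le g$ define
\[
P^\theta_m=S_m+\theta\max\{S_m-S_{m_*},0\},\qquad P_m=P^g_m .
\]
These sequences are nondecreasing, with increments $o(1)$. For $m_*<m\le m_1$, let $Q^\theta_m$ be the cost of the burst with $L=0$ and next promises $V(j)=P^\theta_{m-j}$. We have $Q^0_m=S_m$. This identity and monotonicity give
\begin{equation}\label{eq:defect}
0\le P^\theta_m-Q^\theta_m\le\theta,\qquad\text{and}\qquad
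P^\theta_m-Q^\theta_m=\theta(1-\sigma_mS_{m_*})\ge\theta/2\quad\text{if } m\ge0.9Hk .
\end{equation}
By Lemma \ref{lem:gain}, silence in this burst costs at least
\begin{equation}\label{eq:silent}
Q^\theta_m+\sigma_m(S_{m-k}-o(1))\ \ge\ Q^\theta_m+\tfrac14e^{-0.0125H}\ \ge\ P^\theta_m+g .
\end{equation}
Let $\zeta=o(1)$ bound the probability that a burst has no success when $m_*\le m\le m_1$.

\emph{Step 1: approximate values.} For every $\theta$ and every $m\le m_1$ we settle a state $(m,w^\theta_m)$ with $P^\theta_m-\zeta\le w^\theta_m\le P^\theta_m$. For $m\le m_*$ take $w^\theta_m=S_m$. For larger $m$, inductively use a burst with $V(0)=S_m$ and $V(j)=w^\theta_{m-j}$ for $j\ge1$. Its cost is at most $P^\theta_m$ when $L=0$, and each further repetition adds a fixed amount in $(0,\zeta]$. Take the largest $L$ for which the cost is at most $P^\theta_m$.

Compared with (\ref{eq:silent}), the cost of silence falls by only $o(1)$, even if a silent player pays nothing more when nobody succeeds. So the burst is stable, and Theorem \ref{thm:closed} settles its state.

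\emph{Step 2: exact values.} Put $W=S_{m_0}+1$ and
\[
\cS=\{(m,w):\ 0.9Hk\le m\le m_1,\ \ \min\{S_m+1,W\}\le w\le P_m\}.
\]
Note that $P_m\ge S_m+3$ in this range of $m$.

First let $w\ge S_m+1$. Then $w=P^\theta_m$ for some $\theta\ge e^{-2H}$. Use a burst with $V(j)=w^\theta_{m-j}$ for $j\ge1$. Its cost is an increasing affine function of $X=L+V(0)$. By (\ref{eq:defect}), it is at most $w-\theta/2+\zeta<w$ at $X=S_m+2$. So it equals $w$ for some larger $X$. Write this $X$ as $L+V(0)$ with $L$ an integer and $V(0)\in[S_m+2,S_m+3)$. The burst is stable as in Step 1.

In all remaining states $m>m_0$. There we use the next promise $\min\{x,P_{m'}\}$ when $m'$ players remain, for some $x\ge W+1$. If $W+2\le w<S_m+1$, take a burst with $L=0$. It is stable by Lemma \ref{lem:gain} with $d=o(1)$ and $d'=0$. Its cost is at most $W+2$ at $x=W+1$, and at least $P_m-g\ge S_m+1$ at $x=P_m$. So some $x$ gives cost $w$.

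\emph{Step 3: the remaining states, where $W\le w<W+2$.} Use a frame with $F=2$ that does not stop early. Let its first rate be $p\in[0.45,0.55]$, and let $x\in[W+1,P_{m_0}]$. The next promises lie in $[e^{0.98H},3e^H]$ and change by $o(1)$ per player. Lemma \ref{lem:gain} gives the condition on skipping.

Put $\mu_1=p$ and $\mu_2=1-p$. A cell of slot $s$ has no other player with probability $e_s=(1-\mu_s/k)^{m-1}$, and exactly one with probability at most $2He_s$. So choosing slot $s$ saves between $e_se^{0.98H}/2$ and $4e_se^H$, compared with never transmitting. At either endpoint for $p$, the ratio of the larger $e_s$ to the smaller is at least $e^{0.09H}$. Hence slot 1 is strictly better at $p=0.45$, and slot 2 is strictly better at $p=0.55$.

Now consider the cost of slot 1. At $x=W+1$ it is at most $2+(1-e^{-0.7H})(W+1)<W$. Let $x=P_{m_0}$. Each player succeeds with probability at most $e^{-0.44H}$. By Markov's inequality, with probability at least $1-e^{-0.2H}$, Alice fails and at most $e^{-0.2H}k$ players succeed. By Lemma \ref{lem:large}(d) the cost is then at least
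\[
(1-e^{-0.2H})(P_{m_0}-6e^{0.8H})\ge P_{m_0}-9e^{0.8H}>W+2,
\]
because $P_{m_0}-W\ge e^{0.96H}$. Fact \ref{fact:pm} gives a pair $(p,x)$ for which both slots cost $w$.

All these blocks satisfy (C1) and (C2). Put $\beta=4W/m_1$. For $m\ge0.9m_1$ we have $P_m\ge e^{1.1H}\ge4W$, so $\cS$ contains the required states. Also $\beta k=3.2W/H\ge4^{41}$. For $m>m_1$ we have $\beta m\sigma_m\le4W\sigma_{m_1}\le1/8$.
\end{proof}

\subsection{Frames with constant throughput}

\begin{lemma}\label{lem:frame}
There is an absolute constant $c>0$ with the following property. Let $m\ge20k$, $b\ge4^{41}m/k$ and $w\in[b/4,b/4+2]$. Then there is a stable frame of cost $w$ and length $F=\lfloor m/(10k)\rfloor$ whose next promise is a constant $x\in[b/4+1,b/2]$. With probability at least $1-e^{-cm/k}$, at least $cm$ players succeed in it.
\end{lemma}

\begin{proof}
The frame does not stop early. Put $\eta=1/(2F)$, $u_1=1$ and $u_r=1+(1-\eta)u_{r-1}$. Then $r/2\le u_r\le r$ for $r\le F$. For every feedback sequence after which $r\ge2$ slots remain, the next rate is a variable $p\in[1/r,1/u_r]$. Together with $x$, these variables range over a box. Let $q$ be the product of the factors $1-p$ over the earlier slots of such a sequence. Throughout the box,
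\begin{equation}\label{eq:q}
q\ \ge\prod_{i=r+1}^F\Big(1-\frac1{u_i}\Big)=(1-\eta)^{F-r}\,\frac{u_r}{u_F}\ \ge\ \frac{u_r}{2F}.
\end{equation}

\emph{The number of fresh players.} Let $N$ be the number of fresh players, either among all $m$ players or among the other $m-1$ when Alice has been silent. We claim that, given the feedback,
\begin{equation}\label{eq:N}
\E[N]\ge7kFq,\qquad \E[N\mid\text{channel 1 is empty in the coming slot}]\ge7kFq\,(1-p/k).
\end{equation}
Fix the identities and cells of the successful players. The choices of the rest are independent, conditioned on two constraints: nobody is in a used cell, and no earlier cell contains exactly one of them. Call a player \textit{loose} if the others satisfy these constraints without her. This depends only on the choices of the others. Given those choices, a loose player is fresh with probability at least $q$.

A pending player is loose unless she shares a cell with exactly one other. Each earlier cell thus accounts for at most two players who are successful or not loose. So at least $m-1-2kF\ge7kF$ players are loose, which proves the first bound. For the second, add the constraint that nobody uses channel 1 in the coming slot, and replace $q$ by $q(1-p/k)$.

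\emph{Indifference.} The next promise is constant, so a success with $r$ slots remaining saves exactly $x+r-1$. A fresh Alice who transmits now therefore saves
\[
G=(x+r-1)\,\E\big[(1-p/k)^N\big].
\]
Let $G'$ be her expected saving if she waits and transmits in the next slot. Both quantities are continuous on the box. The next rate lies in $[1/(r-1),1/u_{r-1}]$ whatever the feedback, so
\[
\E\Big[\Big(1-\frac{1-p}{ku_{r-1}}\Big)^N\Big]\ \le\ \frac{G'}{x+r-2}\ \le\ \E\Big[\Big(1-\frac{1-p}{k(r-1)}\Big)^N\Big].
\]
If $p=1/r$, then $(1-p)/(r-1)=p$, and hence $G'<G$.

If $p=1/u_r$, then $(1-p)/u_{r-1}=(1-\eta)p$. We use
\[
(1-(1-\eta)p/k)^N\ge(1-p/k)^N(1+N\eta p/k).
\]
Weighting the distribution of $N$ by $(1-p/k)^N$ is the conditioning in (\ref{eq:N}). By (\ref{eq:q}), $pq\ge1/(2F)$. Since $1-p/k\ge2/3$ and $x>F+1$,
\[
\frac{G'}{G}\ \ge\ \Big(1-\frac1x\Big)\Big(1+\frac{7\eta}{3}\Big)\ \ge\ \Big(1-\frac1x\Big)\Big(1+\frac1F\Big)>1 .
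\]

The cost of slot 1 is $1+(1-s)(F-1+x)$, where $s=(1-p/k)^{m-1}$. Here $p\in[1/F,2/F]$, so $4^{-40}\le s\le e^{-9}$. At $x=b/4+1$ the cost is at most $b/4+F+1-m/k<w$. At $x=b/2$ it exceeds $0.49b>w$.

Fact \ref{fact:pm} now gives a point of the box at which slot 1 costs $w$ and $G=G'$ after every feedback sequence. The savings then form a martingale while Alice waits, so every rule that transmits once costs $w$. Skipping loses at least $x\sigma_m$. The frame is stable.

\emph{Progress.} In the first $\lfloor F/2\rfloor$ slots we have $1/F\le p\le4/F$ and, by (\ref{eq:q}), $q\ge1/8$. Also $mp/k\le80$. Given any earlier feedback, the expected number of successes in such a slot is
\[
\E\big[Np(1-p/k)^{N-1}\big]\ \ge\ 4^{-80}p\,\E[N]\ \ge\ 4^{-81}k .
\]
A slot has at most $k$ successes, so Azuma's inequality gives the last assertion.
\end{proof}

\subsection{The efficient protocol}

Fix a base, taken from Lemma \ref{lem:base2} if $k\ge k_0$ and from Lemma \ref{lem:base1} otherwise. Only finitely many $k$ use Lemma \ref{lem:base1}. So $m_1/k$, $\beta k$ and all promises of the base are bounded by an absolute constant. Let $\cS^*$ be the base together with all states
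\[
(m,w),\qquad m>m_1,\quad \beta m/4\le w\le\beta m .
\]

\begin{lemma}\label{lem:extend}
The set $\cS^*$ is closed. For $m>m_1$, each of its blocks is either a frame from Lemma \ref{lem:frame} or a one-slot burst that lowers the promise by at least $3/4$.
\end{lemma}

\begin{proof}
Let $m>m_1$ and $b=\beta m$. If $w\le b/4+2$, use Lemma \ref{lem:frame}. At least $0.9m$ players remain, so the next state is in $\cS^*$.

Otherwise use a burst with $L=0$ and $V(j)=\min\{x,\beta(m-j)\}$, where $x\in[b/4+1,b]$. Again all next states are in $\cS^*$. We have $x-\beta j\le V(j)\le x$, and the expected number of successes is $m\sigma_m$. So the cost lies between $1+x-2b\sigma_m\ge x+3/4$ and $x+1$. Hence some $x\le w-3/4$ gives cost $w$.

For stability, apply Lemma \ref{lem:gain} with $d'=0$. If $x\le\beta(m-k)$, take $d=0$. Otherwise take $d=\beta$ and $v=0.9b$, and note that $Nd/(k-1)\le b/2$. Both kinds of block have $x\ge b/4+1$, which gives (C2).
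\end{proof}

\begin{tcolorbox}
\textbf{\underline{Protocol $f^*$}}: If $n\le m_1$, use the history-independent equilibrium. Otherwise use the completion of $f_{\cS^*}$, started at the state $(n,\beta n)$.
\end{tcolorbox}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge3$ and $n\ge2$, protocol $f^*$ is a FIN-EQ protocol with ternary feedback, and:
\begin{enumerate}
\item[(a)] its expected latency is at most $C\lceil n/k\rceil$;
\item[(b)] for $n\ge k$, its finishing time is at most $C(n/k+\log\log k)$ with probability at least $1-C\sqrt{k/n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n>m_1$, the equilibrium property and (a) follow from Lemma \ref{lem:extend} and Theorem \ref{thm:closed}. For $n\le m_1$ they follow from Lemma \ref{lem:stat}, since $S_n\le4^{m_1/k}$. For (b), put $h=n/k$ and split the play into three periods.

\emph{While more than $\max\{m_1,k\sqrt h\}$ players are pending.} By Lemma \ref{lem:extend}, a run of bursts that starts with $m$ players has length $O(m/k)$. So does the frame after it, and tests at most double the time. Each frame removes a fraction $c$ of the players, except with probability $e^{-cm/k}$. As long as no frame fails to do so, $m$ decreases geometrically. The period therefore lasts $O(h)$ slots, except with probability $O(h^{-1/2})$.

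\emph{Until at most $k/4$ players are pending.} Count each slot of the history-independent protocol as a block. Start between two blocks, with $m$ players and promise $w=O(1+m/k)$. Let $\tau$ be the time until a block ends with at most $m/2$ players. That block contains a success, so it lasts at most $1+m/k$ slots. More than $m/2$ players wait until it begins, and the expected sum of all future latencies is $mw$. Hence $\E[\tau]\le2w+1+m/k$.

Summing over the halvings, this period has expected length $O(\sqrt h)$. It exceeds $h$ with probability $O(h^{-1/2})$. If $k<k_0$, a bounded number of further halvings ends the game, and we are done.

\emph{The last players, for $k\ge k_0$.} Everybody now transmits uniformly in every slot. If $yk$ players are pending, with $y\le1/4$, then at most $y^2k$ remain in expectation after one slot. So at most $y^{3/2}k$ remain with probability at least $1/2$. The game ends after $O(\log\log k)$ slots of this kind. By a Chernoff bound, they occur within $O(h+\log\log k)$ slots, except with probability $e^{-\Omega(h)}$.
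\end{proof}

\section{Open Problems}

The first question is whether an efficient FIN-EQ protocol exists for $k=2$. In our tests every player has to transmit, since an idle player could try a channel at no risk. The units that are not being compared therefore need a channel of their own.

Our threat is never carried out under compliance, but its expected latency is infinite. We do not know whether an efficient equilibrium can have finite expected latency after every history. We also do not know whether the protocols of Theorem \ref{thm:ack} can be made efficient, as acknowledgements provide no public signal on which to raise an alarm.

\end{document}
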